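# Second-Order Induction: The Frontier of Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who predict by analogy can learn how to weigh $m$ predictors by minimizing their leave-one-out error on $n$ past cases, possibly at a cost $c$ per predictor. We find the order of magnitude at which such agents stop agreeing. In our benchmark the predictors are independent Gaussians, $m$ is at most polynomial in $n$, a non-constant binary outcome depends on a fixed number of them, and $c\to0$. Let $\Lambda=\min(m,1/c)\,(\log\log n+\log^+(m/n))/n$. If $\Lambda\to0$, every nearly optimal similarity function predicts nearly the true probabilities. If $\Lambda\to\infty$, two nearly optimal functions make opposite and nearly certain predictions on almost all new cases, and both can be built from the irrelevant predictors in randomized polynomial time. When predictors are free, the frontier lies at $m\asymp n/\log\log n$.

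Keywords: Empirical Similarity, Belief Formation, Disagreement, Cross-Validation.

## 1 Introduction

When does shared evidence lead to shared beliefs? Argenziano and Gilboa (2018) pose this question for agents who reason by analogy. An agent estimates the probability of an event by its frequency in past cases, weighted by their similarity to the present one. She also learns what makes cases similar, by choosing the similarity function that best predicts each past case from the others. This step is called *second-order induction*, and its result an *empirical similarity*.

They give two answers. If the number of predictors $m$ is fixed and the number of cases $n$ grows, the underlying relationship can be learnt. If $m$ is sufficiently large relative to $n$, the empirical similarity is not unique. The proof of the latter waits for a single predictor that happens to track the outcome on the entire database, and this takes exponentially many predictors. They also show that finding the empirical similarity is NP-hard, and offer this as a second source of disagreement.

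Most economic problems fall between these extremes. A lender may have a million past loans and thousands of attributes for each. A student of financial crises may have a few hundred episodes and a few hundred indicators. Must two analysts of the same database agree? If not, how far apart can they be, and can they actually find the theories that divide them?

We answer these questions for binary outcomes and at most polynomially many predictors. Suppose that the predictors are independent Gaussians, that a fixed number of them are relevant, and that each predictor in use costs $c\to0$. (Each half of the answer is proved under weaker assumptions.) What matters is the index

$$\Lambda=\frac{\ell\cdot\min(m,1/c)}{n},\qquad\text{where}\quad \ell=\log\log n+\log^+\frac mn. \tag{1}$$

Here $\log^+=\max(\log,0)$ and $1/0=\infty$. The factor $\min(m,1/c)$ is the number of predictors an agent can afford. The factor $\ell$ turns out to be the order of the number of outcomes that each of them can explain spuriously.

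We find that (i) if $\Lambda\to0$, all nearly optimal similarity functions give nearly the true probabilities, and hence nearly agree (Theorem 1). By contrast, (ii) if $\Lambda$ is large, there are two similarity functions that fit the database almost perfectly, at negligible cost. One is almost sure that the event will occur in almost every new case, and the other is almost sure that it will not. Further, (iii) these two functions can be constructed from the irrelevant predictors in randomized polynomial time (Theorem 2).

Thus agreement breaks down completely while there are still fewer predictors than cases. For $c=0$ this happens at $m\asymp n/\log\log n$. Moreover, the rival theories become easy to construct at the same order of magnitude at which they come into existence.

The next subsection reviews related work. Section 2 presents the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

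### 1.1 Related Literature

Similarity-weighted frequencies were axiomatized by Billot, Gilboa, Samet, and Schmeidler (2005). Empirical similarity was introduced by Gilboa, Lieberman, and Schmeidler (2006). We take the similarity functions, the selection criterion, and the notion of near-optimality from the continuous model of Argenziano and Gilboa (2018). Our assumptions on the data differ from theirs, so our theorems do not formally contain their propositions. In other models, Al-Najjar (2009) links diversity of beliefs to the failure of uniform learning, and Schwartzstein and Sunderam (2021) study persuaders who propose models that fit the past well.

In statistics, the predictor we study is that of Nadaraya (1964) and Watson (1964). Cross-validated bandwidths in a fixed dimension are analyzed by Härdle and Marron (1985) and, with irrelevant variables, by Hall, Li, and Racine (2007). The closest result to our Theorem 1 is the oracle inequality of Conn and Li (2019) for $K$-fold cross-validation over a bounded set of bandwidth matrices. Its remainder is of order $(\log n)/n$ per parameter. A bound of this type is silent once $m$ exceeds $n/\log n$. Ours allows unbounded weights, reaches $n/\log\log n$, and has a matching converse.

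Theorem 2 is a storage capacity result in the tradition of Cover (1965), who showed that a linear classifier can fit about two random labels per weight. Our construction combines majority votes taken in stages, as in Kim and Roche (1998), with the idea of storing information in successive digits of the weights, as in Bartlett, Maiorov, and Meir (1998). It also uses the fact that, in high dimension, central points tend to be everyone's nearest neighbors (Radovanović, Nanopoulos, and Ivanović, 2010).

The proof of Theorem 1 borrows four devices: the comparison of leave-one-out with hold-out errors (Devroye and Wagner, 1979), the random utility form of logit probabilities (McFadden, 1974), the critical index of a weight vector (Servedio, 2007), and Gaussian integration by parts for a smoothed maximum (see Chatterjee, 2014).

## 2 The Model

### 2.1 Case-Based Beliefs

A database consists of $n$ cases $(x_i,y_i)$, with $x_i=(x_i^1,\dots,x_i^m)\in\mathbb R^m$ and $y_i\in\{0,1\}$. Weights $w\in[0,\infty)^m$ define a similarity function and a belief:[^1]

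$$s_w(x,x')=\exp\Big(-\sum_{j\le m}w^j(x^j-x'^j)^2\Big),\qquad \bar y^w(x)=\frac{\sum_{i\le n}s_w(x,x_i)\,y_i}{\sum_{i\le n}s_w(x,x_i)}. \tag{2}$$

The agent takes $\bar y^w(x)$ to be the probability that $y=1$ in a new case with predictors $x$.

[^1]: Argenziano and Gilboa (2018) also allow infinite weights. With continuously distributed predictors these almost surely give a constant default prediction, and admitting them changes none of our results.

### 2.2 Empirical Similarity

Let $\bar y_i^w$ be the prediction (2) at $x_i$ computed without case $i$, and let $J(w)=\{j:w^j>0\}$. Given a cost $c\ge0$, define

$$MSE(w)=\frac1n\sum_{i\le n}(\bar y_i^w-y_i)^2,\qquad AMSE(w)=MSE(w)+c|J(w)|.$$

For $\varepsilon\in(0,1)$, call $w$ *$\varepsilon$-optimal* if $AMSE(w)\le\inf_{w'}AMSE(w')+\varepsilon$.

The cases are i.i.d., and $(x,y)$ denotes a new case from the same distribution. Holding the database fixed, we write $\|h\|^2=E\,h(x)^2$ and

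$$MSE^{out}(w)=E(\bar y^w(x)-y)^2.$$

Different weights may induce the same beliefs, so we measure disagreement by predictions.

**Definition 1** *The* scope for disagreement *is*

$$D(\varepsilon)=\sup\big\{\|\bar y^w-\bar y^{w'}\|^2 \;:\; w,w'\text{ are }\varepsilon\text{-optimal}\big\}.$$

Clearly $0\le D(\varepsilon)\le1$. A value near 1 requires two agents who are nearly certain of opposite outcomes in nearly every new case.

### 2.3 The Data

We let $n\to\infty$. The number $m$, the cost $c$, and the distribution of the cases may vary with $n$. **Throughout, $m\le n^K$ for a constant $K$.** We use three assumptions.

**A1 (Noisy measurement)** $x=\zeta+g$, where $\zeta$ has an arbitrary distribution on $[-K,K]^m$ and $g$ is a standard Gaussian vector independent of $\zeta$.

**A2 (Few relevant predictors)** For a fixed $d\le m$, the distribution of $(x^1,\dots,x^d,y)$ does not depend on $n$, and $P(y=1\mid x)=f(x^1,\dots,x^d)$.

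**A3 (Many irrelevant predictors)** The last $\lfloor m/2\rfloor$ predictors form a standard Gaussian vector independent of $y$, and $P(y=1)$ is a fixed number in $(0,1)$.

Under A1 the predictors may be strongly dependent, provided that each has some noise of its own. The unit variance is a normalization. No smoothness of $f$ is required in A2. All three assumptions hold in the *benchmark*, where $x$ is standard Gaussian, $m\ge2d$, and A2 holds with $0<Ef<1$.

## 3 Results

### 3.1 Agreement

We first ask when the fit to past cases is a reliable guide to future performance.

**Proposition 1** Assume A1. If $1\le k\le m$ and $k\ell/n\to0$, then

$$E\sup_{w:\,|J(w)|\le k}\big|MSE(w)-MSE^{out}(w)\big|\to0.$$

Nothing is assumed here about how $y$ depends on $x$, and the weights may be arbitrarily large.

To see the source of the iterated logarithm, think of large weights, so that each case is predicted by its nearest neighbor. A case has about $n$ possible neighbors, and a direct count gives order $\log n$ bits of freedom per weight. However, $O(\log\log n)$ bits per weight suffice to narrow the candidates down to $O(\log^2n)$, for most cases. Choosing among these takes only $O(\log\log n)$ more bits per weight. Finally, choosing which $k$ predictors to use takes about $\log(m/k)$ bits for each. The main difficulty is that the weights are chosen after the database is seen, so near-ties among neighbors have to be controlled for all weights at once.

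**Theorem 1** *Assume A1 and A2. If $c\to0$ and $\Lambda\to0$, then for every $\varepsilon\in(0,1)$ and $\delta>0$,*

$$P\Big(\|\bar y^w-f\|^2\le\varepsilon+\delta\ \text{ for every $\varepsilon$-optimal }w\Big)\to1.$$

The agents may use different predictors, including many irrelevant ones. But any two of them who fit the database nearly as well as possible hold nearly the same beliefs, and these beliefs are nearly correct.

### 3.2 Disagreement and Complexity

The converse holds in a strong form.[^2]

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are a constant $C(\varepsilon)$ and a randomized polynomial-time algorithm with the following property. Assume A3 and $\Lambda\ge C(\varepsilon)$. Then for all large $n$, with probability at least $1-\varepsilon$, the algorithm returns weights $w_0$ and $w_1$, supported on the last $\lfloor m/2\rfloor$ predictors, such that*

$$AMSE(w_t)\le\varepsilon\qquad\text{and}\qquad\|\bar y^{w_t}-t\|^2\le\varepsilon\qquad\text{for }t=0,1.$$

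[^2]: An operation on real numbers, or a draw of a standard normal variable, counts as one step.

Since $AMSE\ge0$, both vectors are $\varepsilon$-optimal. Each explains almost every past outcome from the other cases. Yet the agent who uses $w_1$ expects the event nearly always, and the one who uses $w_0$ nearly never. The algorithm sees only the database, and not the new cases on which they disagree.

The construction, for $m\le n\log n$, runs as follows. We split the cases into about $\log\log n$ groups, and arrange that cases in group $r$ find their nearest neighbor in a set of about $\exp(4^r)$ special cases, called *anchors*. The more anchors there are, the closer the race between the best anchor with the right outcome and the best one with the wrong outcome. In group $r$, a change of order $2^{-r}$ in the weights decides this race. The $r$-th binary digit of $k$ weights can therefore be used to fit group $r$, which has order $k$ cases, without undoing the fit of earlier groups. Altogether, $k$ weights fit order $k\log\log n$ cases.

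### 3.3 The Frontier

The two theorems give a dichotomy.

**Corollary 1** *Assume A1–A3 and $c\to0$, and fix $\varepsilon\in(0,1)$.*

*(i) If $\Lambda\to0$, then $P(D(\varepsilon)\le4\varepsilon+\delta)\to1$ for every $\delta>0$.*

*(ii) If $\Lambda\to\infty$, then $D(\varepsilon)\to1$ in probability.*

For $c=0$, part (i) applies when $m\ll n/\log\log n$, and part (ii) when $m\gg n/\log\log n$. In the latter range, the Corollary says how strong a taste for simplicity is needed to restore agreement. The critical cost is

$$c\asymp\frac{\log\log n+\log^+(m/n)}{n}.$$

A cost of order $1/n$, as in Akaike (1974), leaves the frontier at order $n/\log\log n$. A cost of order $(\log n)/n$, as in Schwarz (1978), secures agreement for all $m\le n^{1+o(1)}$. For $m\asymp n$, the critical cost has the order $(\log\log n)/n$ of the penalty of Hannan and Quinn (1979). The term $\log^+(m/n)$ is familiar from minimal penalties for subset selection (Birgé and Massart, 2007). The term $\log\log n$ is the additional price of tuning a similarity function.

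## 4 Discussion

### 4.1 Robustness of the Results

The results locate the frontier in order of magnitude. They do not give a sharp constant, and the proofs require very large $n$. The tolerance $\varepsilon$ is arbitrarily small but fixed, and Theorem 2 makes no claim about exact minimizers. Both proofs use Gaussian noise. We do not treat discrete predictors or real-valued outcomes.

### 4.2 Learnability

The breakdown of agreement does not mean that the truth cannot be learnt. By Proposition 1 and the proof of Theorem 1, an agent who minimizes the $MSE$ over vectors with at most $d$ positive weights learns $f$ under A1 and A2, for any polynomial $m$.

However, her theory is outperformed on the past. Suppose that A3 also holds, that $\Lambda\to\infty$, and that $\varepsilon<E[f(1-f)]$. Her leave-one-out error approaches $E[f(1-f)]$, while the infimum of the $AMSE$ tends to zero. With probability tending to one, her similarity function is not even $\varepsilon$-optimal.

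### 4.3 Complexity and Agreement

Theorem 2 is compatible with the NP-hardness results of Argenziano and Gilboa (2018), which concern exact optimization on arbitrary databases. On the random databases of Theorem 2, near-optimal fit is easy to achieve. The agents disagree although both have succeeded, and more computing power would improve neither agent's criterion by more than $\varepsilon$.

Our algorithm searches for its conclusion on purpose, as an advocate would. Whether a neutral procedure, such as gradient descent from a random starting point, reaches comparable disagreement near the frontier remains open.

## 5 Appendix A: Proofs

We write "w.h.p." for "with probability tending to 1". Inequalities are asserted for large $n$.

**Proof of Proposition 1:**

Let $W=\{w:|J(w)|\le k\}$ and $L=\lceil\log^2n\rceil$. Since $\ell\to\infty$ and $k\ell=o(n)$, we have $k=o(n)$, and

$$k\log(en/k),\qquad k\log(em/k),\qquad k\log L\qquad\text{are all }o(n). \tag{3}$$

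We use two standard facts.[^3]

(F1) If $M\ge r$, then $M$ affine functions on $\mathbb R^r$ produce at most $(2eM/r)^r$ sign vectors in $\{-,0,+\}^M$. (See Edelsbrunner, 1987.)

(F2) Suppose that a class of $[-1,1]$-valued functions takes $\mathcal N$ distinct vectors of values on an i.i.d. sample of size $N$. Then the expected supremum, over the class, of the distance between sample average and mean is at most $2E\sqrt{2\log(2\mathcal N)/N}$. (See Boucheron, Bousquet, and Lugosi, 2005.)

[^3]: By continuity we may restrict attention to rational $w$, and to the countably many sketches constructed from them below. This takes care of measurability.

Fix $q\in(0,1/2)$ and let $N=\lceil qn\rceil$. Until the last step, we split the database into $N$ *test cases* and a *training set* $T$.

*Step 1: Regular training sets.* Call $T$ *regular* if:

(a) $|x_a^j|\le\sqrt L$ for all $a\in T$ and all $j$;

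(b) $|x_a^j-x_b^j|\ge1/(mn^3)$ for all distinct $a,b\in T$ and all $j$;

(c) for every set of $L$ cases in $T$, fewer than $L$ predictors have empirical variance below $1/2$ on that set.

Condition on the vectors $\zeta_a$. Properties (a) and (b) hold w.h.p. by a union bound. For a given set of $L$ cases, $L$ times the empirical variance of a predictor is a noncentral $\chi^2$ variable with $L-1$ degrees of freedom. It is below $L/2$ with probability at most $e^{-L/20}$, independently across predictors. So (c) fails with probability at most $n^Lm^Le^{-L^2/20}\to0$.

Thus $T$ is regular w.h.p. In Steps 2–4 we condition on a regular $T$.

*Step 2: Shortlists.* Attach to a test case $x$ independent standard Gumbel variables $(\Gamma_a)_{a\in T}$, and set

$$Z_a(w)=-\sum_jw^j(x^j-x_a^j)^2+\Gamma_a.$$

Let $a(w)$ maximize $Z_a(w)$, with ties broken by index. Given $x$, the probability that $a(w)=a$ is proportional to $s_w(x,x_a)$. Hence the prediction based on $T$ is

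$$\bar y_T^w(x)=E[y_{a(w)}\mid x]. \tag{4}$$

For a weight vector $v$ and $\gamma\ge0$, the *shortlist* of the test case is

$$\{a\in T: Z_a(v)\ge Z_b(v)-2\gamma\ \text{ for all }b\in T\}.$$

Call it *long* if it has at least $3L$ members.

**Lemma 1** Let $I$ be a set of predictors with $\tau^2=\sum_{j\in I}(v^j)^2>0$ and $L\max_{j\in I}(v^j)^2\le\tau^2/2$. For $\gamma>0$, the shortlist is long with probability at most $4\gamma\sqrt{2L\log n}/\tau$.

*Proof.* Write $x=\zeta+g$, and condition on everything except $(g^j)_{j\in I}$. Up to a term common to all $a$, $Z_a(v)$ equals $b_a+G_a$, where $b_a$ is a constant and $G_a=2\sum_{j\in I}v^jx_a^jg^j$. Let $\beta=1/(2\gamma)$ and

$$F=\beta^{-1}\log\sum_ae^{\beta(b_a+G_a)},$$

and let $\pi$ be the probability on $T$ with $\pi_a\propto e^{\beta(b_a+G_a)}$. The derivatives of $F$ in $g^j$ are

$$\partial_jF=2v^j\sum_a\pi_ax_a^j,\qquad\partial_j^2F=4\beta(v^j)^2\operatorname{Var}_\pi(x_a^j).$$

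Put $V=\sum_{j\in I}(v^j)^2\operatorname{Var}_\pi(x_a^j)$. Gaussian integration by parts and (a) give

$$4\beta\,EV=E\sum_{j\in I}g^j\partial_jF=E\sum_a\pi_aG_a\le E\max_aG_a\le2\tau\sqrt{2L\log n}.$$

That is, $EV\le\gamma\tau\sqrt{2L\log n}$.

Every shortlisted case has $\pi$-probability at least $e^{-1}\max_a\pi_a$. If the shortlist is long, then $\max_a\pi_a\le e/(3L)\le1/L$. Such a $\pi$ is a mixture of uniform distributions on sets of $L$ cases. Variance is concave in the distribution, so (c) gives

$$V\ge\tfrac12\Big(\tau^2-L\max_{j\in I}(v^j)^2\Big)\ge\tau^2/4.$$

Markov's inequality completes the proof. □

*Step 3: Sketches.* Let $\mathcal U$ be the set of nonnegative integer vectors in $\mathbb R^m$ with at most $k$ nonzero entries and sum at most $2kL^3$. Call $(v,\gamma)$ a *sketch* if both of the following hold:

- $v=h+\Delta u$, where $h$ has at most $L^2$ nonzero entries, $\Delta\ge0$, and $u\in\mathcal U$;
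- the shortlist of a random test case is long with probability at most $6/\sqrt{\log n}$.

The set of sketches depends on $T$ but not on the test cases.

**Lemma 2** Suppose that all predictors of the $N$ test cases are at most $\sqrt L$ in absolute value. Then every $w\in W$ has a sketch $(v,\gamma)$ such that $|Z_a(w)-Z_a(v)|\le\gamma$ for all $a\in T$ and all $N$ test cases. In particular, each shortlist contains all maximizers of $Z_a(w)$.

*Proof.* Relabel the predictors so that $w^1\ge w^2\ge\cdots$, padding with zeros, and let $\tau_s^2=\sum_{j>s}(w^j)^2$. Note that $(x^j-x_a^j)^2\le4L$ for every test case.

Suppose first that some $s\le L^2$ has $\tau_s>0$ and $(w^{s+1})^2\le\tau_s^2/(4L)$. Set

$$\tau=\tau_s,\qquad\Delta=\frac{\tau}{L^3\sqrt k},\qquad\gamma=\frac\tau L.$$

Keep the first $s$ weights. Round each of the others to an adjacent multiple of $\Delta$, independently and without bias. The change in a given $Z_a$ is a sum of at most $k$ independent centered terms, each with range at most $4L\Delta$. By Hoeffding's inequality it exceeds $\gamma$ in absolute value with probability at most $2e^{-L^2/8}<n^{-2}$. So some rounding $v$ works for all $a$ and all test cases.

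The rounded part of $v$ is $\Delta u$, with $\sum_ju^j\le\sqrt k\,\tau/\Delta+k\le2kL^3$. Its Euclidean norm is at least $\tau(1-L^{-3})$, and its entries are at most $\tau/(2\sqrt L)+\tau L^{-3}$. Thus Lemma 1 applies with $I=\{j>s\}$, and bounds the probability of a long shortlist by $6/\sqrt{\log n}$.

If there is no such $s$, then $\tau_{s+1}^2\le(1-1/(4L))\tau_s^2$ for all $s\le L^2$. Hence $\tau_{L^2}\le e^{-L/8}\sqrt m\,w^1$. Let $v$ keep only the first $L^2$ weights. This changes each $Z_a$ by at most

$$\gamma=4Lm\,e^{-L/8}w^1.$$

If $w=0$, the shortlist is almost surely a singleton. Otherwise, given everything except $g^1$, the difference $Z_a(v)-Z_b(v)$ is normal, with standard deviation at least $2w^1/(mn^3)$ by (b). The probability that some two scores are within $2\gamma$ of each other is therefore at most $4Lm^2n^5e^{-L/8}\le6/\sqrt{\log n}$. □

*Step 4: Counting.* Let $\mathcal N$ be the number of distinct vectors in $\{0,1\}^N$ formed by the values $y_{a(w)}$ at the $N$ test cases, as $w$ ranges over $W$. We claim that $(\log\mathcal N)/n\to0$ in probability.

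By (3), the number of choices of $u$ and of the support of $h$ is at most

$$(m+1)^{L^2}\binom mk\binom{2kL^3+k}{k}=e^{o(n)}.$$

Given these, the $N$ shortlists are determined by the signs of at most $n^3$ affine functions of $(h,\Delta,\gamma)$, which has at most $L^2+2$ free coordinates. By (F1), sketches generate only $e^{o(n)}$ different $N$-tuples of shortlists.

Apply (F2) to the indicators that the shortlist is long. It follows that, w.h.p., every sketch has at most $o(n)$ long shortlists, uniformly over sketches. The hypothesis of Lemma 2 also holds w.h.p.

On these events, fix one such tuple of shortlists, and consider all $w$ whose sketch generates it. The test cases with long shortlists contribute at most $2^{o(n)}$ patterns of outcomes. At each of the others, $a(w)$ is determined by comparisons within the shortlist. These involve at most $9L^2N$ affine functions of $w$ in all. By (F1) and (3), they contribute at most

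$$\binom mk\Big(\frac{18eL^2N}{k}\Big)^k=e^{o(n)}$$

patterns. Multiplying the three counts proves the claim. Since $\mathcal N\le2^n$ always, we also have $E\log\mathcal N=o(n)$ without conditioning on $T$.

*Step 5: Hold-out and leave-one-out errors.* Give each test case a second, independent set of Gumbel variables, with maximizer $a'(w)$ and count $\mathcal N'$. By (4),

$$(\bar y_T^w(x)-y)^2=E\big[(y_{a(w)}-y)(y_{a'(w)}-y)\mid T,x,y\big].$$

The products on the right take at most $\mathcal N\mathcal N'$ vectors of values on the test cases. Let $H_T$ be the supremum over $w\in W$ of the distance between the test average of $(\bar y_T^w(x)-y)^2$ and its mean given $T$. Jensen's inequality, (F2), and Step 4 give $EH_T\to0$.

Now fix the database and $w$, and let the test set be a uniformly random set of $N$ cases. Deleting cases that carry a share $\theta$ of the total similarity changes a prediction by at most $\theta$, and its squared error by at most $2\theta$. At a new point, the expected share of the test set is $N/n$. Given that $i$ is a test case, the expected share of the other test cases in $\bar y_i^w$ is $(N-1)/(n-1)\le N/n$. Also, $MSE(w)$ is the expected average of $(\bar y_i^w-y_i)^2$ over the test set. Therefore

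$$\sup_{w\in W}|MSE(w)-MSE^{out}(w)|\le\frac{4N}n+E[H_T\mid\text{database}].$$

Take expectations, let $n\to\infty$, and then let $q\to0$. □

**Proof of Theorem 1:**

Let $k=\min(m,\lfloor2/c\rfloor)$. Then $k\ge d$ and $k\ell/n\le2\Lambda\to0$. An $\varepsilon$-optimal $w$ satisfies $c|J(w)|\le AMSE(0)+\varepsilon\le2$, so $|J(w)|\le k$.

Let $w_\lambda$ put weight $\lambda$ on each of the first $d$ predictors and zero on the others. Let $S$ be the supremum in Proposition 1. Since $MSE^{out}(w)=\|\bar y^w-f\|^2+E(y-f)^2$, every $\varepsilon$-optimal $w$ satisfies

$$\|\bar y^w-f\|^2\le\varepsilon+\|\bar y^{w_\lambda}-f\|^2+cd+2S. \tag{5}$$

By A1, the first $d$ predictors have a bounded, continuous, positive density $p$. By the law of large numbers, $\bar y^{w_\lambda}$ converges in probability at each $z\in\mathbb R^d$ to

$$f_\lambda(z)=\frac{\int e^{-\lambda|z-z'|^2}f(z')p(z')\,dz'}{\int e^{-\lambda|z-z'|^2}p(z')\,dz'}.$$

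By Lebesgue's differentiation theorem, $f_\lambda\to f$ almost everywhere as $\lambda\to\infty$. Bounded convergence gives $\lim_\lambda\lim_nE\|\bar y^{w_\lambda}-f\|^2=0$. The last two terms of (5) tend to zero in probability, and the result follows. □

**Proof of Theorem 2:**

Fix a constant $\kappa\ge20$, to be chosen at the end as a function of $\varepsilon$. Set

$$k=\lceil\kappa^4n/\ell\rceil,\qquad C(\varepsilon)=20\kappa^4/\varepsilon.$$

Then $k\le n$ and $k=n^{1-o(1)}$. The hypothesis $\Lambda\ge C(\varepsilon)$ gives $m\ge10k$ and $3ck\le\varepsilon/2$.

Below, $\circ$ is the coordinatewise product, $\operatorname{sign}$ acts on each coordinate, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants. We use three facts.

(G1) Let $\psi_1,\dots,\psi_\nu$ be independent standard Gaussian vectors with sum $U$, and let $U'$ be a copy of $U$ independent of them. Then the vectors $\psi_i'=\psi_i-(U-U')/\nu$ are independent standard Gaussians, and are independent of $U$. This holds because the deviations from a Gaussian sample mean are independent of that mean.

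(G2) Consider $\nu\le n$ independent terms, each bounded in absolute value by a fixed polynomial in the absolute values of boundedly many standard normals. Their sum is within $n^{0.01}\sqrt\nu$ of its mean, except with probability smaller than any power of $1/n$. To see this, truncate the normals at $\log n$ and apply Hoeffding's inequality. We may thus use (G2) for polynomially many sums at once.

(G3) The maximum $X$ of $N\ge2$ independent standard normals satisfies $E|X|\le C\sqrt{\log N}$ and $\operatorname{Var}X\le C/\log N$. (See Chatterjee, 2014.)

*Step 1: Groups and anchors.* Divide the last $\lfloor m/2\rfloor$ predictors into one *routing* predictor, $k$ *adjusting* predictors, and at least $m/4$ *working* predictors. Write $\theta_i$ for the routing predictor of case $i$, and $z_i$ for its vector of working predictors. The new case has index $0$.

We distinguish two regimes.

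- If $m\le n\log n$, let $R$ be the largest integer with $4^R\le(\log n)/1000$. For $1\le r\le R$, let $N_r=\lceil\exp(4^r)\rceil$ and $\delta_r=2^{-r-1}$. Here $\ell\le2\log\log n\le4R$.
- If $m>n\log n$, let $R=N_1=\delta_1=1$. Here $\ell\le2\log(m/n)$.

In both regimes $\delta_r\sqrt k=n^{1/2-o(1)}$, uniformly in $r$.

Let $\mu_r$ be the $r/(R+1)$ quantile of the standard normal distribution. Choose a set $A_r$ of *anchors*, consisting of $N_r$ past cases of each outcome with $|\theta_a-\mu_r|\le n^{-1/2}$. This is possible w.h.p., since the normal density near $\mu_r$ is at least $1/(CR)$. There are at most $n^{0.01}$ anchors in all.

Assign every other case to the *group* $r$ for which $\mu_r$ is nearest to $\theta_i$. Each group has probability between $1/(CR^2)$ and $2/(R+1)$. So w.h.p. the number $n_r$ of past cases in group $r$ satisfies

$$n/\log n\le n_r\le3n/R\qquad\text{for all }r.$$

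Call a case $i$ in group $r$ *clear* if $|\theta_i|\le\log n$ and

$$(\theta_i-\mu_{r'})^2\ge(\theta_i-\mu_r)^2+n^{-0.01}\qquad\text{for all }r'\ne r.$$

The $\mu_r$ are at least $1/R$ apart, so a given case is clear w.h.p.

In Steps 2 and 3 we condition on the outcomes and the routing predictor, and assume that the anchors exist and that the bounds on $n_r$ hold. The adjusting and working predictors remain independent standard normals.

*Step 2: The working weights.* For weights $v$ on the working predictors, write $\langle z,z'\rangle_v=\sum_jv^jz^jz'^j$. For a case $i$ in group $r$, the *lead* of outcome $t$ is

$$M_i(t)=\max_{a\in A_r,\,y_a=t}\langle z_i,z_a\rangle_v-\max_{a\in A_r,\,y_a\ne t}\langle z_i,z_a\rangle_v.$$

**Lemma 3** One can compute from the database, in randomized polynomial time, weights $0\le v^j\le2$ with $k$ nonzero entries such that:

(i) W.h.p., for all distinct $i,i'\in\{0,\dots,n\}$,

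$$|\langle z_i,z_{i'}\rangle_v|\le n^{0.55}\qquad\text{and}\qquad\Big|\langle z_i,z_i\rangle_v-\sum_jv^j\Big|\le n^{0.55}.$$

(ii) A past case $i$ in group $r$ has $M_i(y_i)\ge2\kappa\delta_r\sqrt k$, except with probability at most $C/\kappa+o(1)$, uniformly in $i$.

(iii) The new case, if in group $r$, has $|M_0(1)|\le\kappa\delta_r\sqrt k/2$, except with probability at most $C/\kappa+o(1)$.

*Proof.* In each regime we exhibit vectors $z_0',\dots,z_n'$ with the following property.

($\ast$) The $z_i'$ are independent standard Gaussians, independent of $v$. W.h.p., every $z_i-z_i'$ has norm at most $\log n$ on the support of $v$.

This implies (i). Indeed, (G2) gives the bounds for the $z_i'$ with $n^{0.51}$ in place of $n^{0.55}$, and passing to the $z_i$ changes each quantity by $O(\sqrt n\log n)$. For the anchors and the new case we always take $z_i'=z_i$.

*The regime $m>n\log n$.* Let $a_0$ and $a_1$ be the anchors with outcomes 0 and 1, and let $\xi=z_{a_1}-z_{a_0}$. For the $\nu=n-2$ other past cases, put

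$$\psi_i=(2y_i-1)\operatorname{sign}(\xi)\circ z_i.$$

These are independent standard Gaussians, independent of the anchors. Let $U=\sum_i\psi_i$, and let $v$ be the indicator of the $k$ largest coordinates of $U$.

Take $\psi_i'$ from (G1), and let $z_i'=(2y_i-1)\operatorname{sign}(\xi)\circ\psi_i'$. W.h.p. all coordinates of $U-U'$ are $O(\sqrt{n\log n})$, so ($\ast$) holds.

The number of coordinates with $U^j\ge\sqrt{\nu\log(m/n)}$ is binomial, with mean at least $(m/4)(m/n)^{-2/3}\ge2n$. So w.h.p. all selected coordinates have $U^j\ge\sqrt{\nu\ell/2}$. By (G2), w.h.p. $\sum_jv^j|\xi^j|\ge k$ and $\sum_jv^j(\xi^j)^2\le3k$.

Given such $U$ and $\xi$, the lead $M_i(y_i)=\sum_jv^j|\xi^j|\psi_i^j$ is normal. Its variance is at most $3k$, and its mean is

$$\sum_jv^j|\xi^j|U^j/\nu\ \ge\ k\sqrt{\ell/(2n)}\ \ge\ \kappa^2\sqrt{k/2}.$$

The lead $M_0(1)$ is a centered normal with variance at most $3k$. Chebyshev's inequality gives (ii) and (iii).

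*The regime $m\le n\log n$.* Keep exactly $k$ working predictors, and start from $v_0=(1,\dots,1)$. For $r=1,\dots,R$, do the following.

1. Let $\Pi_r$ be the orthogonal projection onto the span of $\{v_{r-1}\circ z_a:a\in A_r\}$.
2. For each past case $i$ in group $r$, let $a(i)$ maximize $\langle z_i,z_a\rangle_{v_{r-1}}$ among the $a\in A_r$ with $y_a=y_i$.
3. For each such $i$, draw a fresh standard Gaussian $z_i^*$, and set
$$\psi_i=\operatorname{sign}(z_{a(i)})\circ\big((I-\Pi_r)z_i+\Pi_rz_i^*\big).$$
4. Let $U_r$ be the sum of these $\psi_i$, and set $v_r=v_{r-1}+\delta_r\operatorname{sign}(U_r)$.

Return $v=v_R$. All entries of every $v_r$ lie in $[1/2,3/2]$.

The anchor $a(i)$ depends on $z_i$ only through $\Pi_rz_i$. Condition on the anchors, on all earlier stages, and on the vectors $\Pi_rz_i$ of group $r$. The $\psi_i$ of that group are then independent standard Gaussians. Take $U_r'$ and $\psi_i'$ from (G1), and define

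$$z_i'=\Pi_rz_i+(I-\Pi_r)\big(\operatorname{sign}(z_{a(i)})\circ\psi_i'\big).$$

Under this conditioning, the second summands are independent standard Gaussians on the kernel of $\Pi_r$, independent of $U_r$. Hence, given only the anchors and the earlier stages, the $z_i'$ are independent standard Gaussians, independent of $U_r\sim N(0,n_rI)$.

By induction on $r$, the anchors' vectors, the $U_r$, and the remaining $z_i'$ are mutually independent. Likewise, the anchors' vectors, the $U_r$, and the $U_r'$ are mutually independent. Moreover,

$$z_i-z_i'=(I-\Pi_r)\phi_{a(i)},\qquad\text{where }\ \phi_b=\operatorname{sign}(z_b)\circ(U_r-U_r')/n_r. \tag{6}$$

W.h.p. $|\phi_b|\le2\sqrt{k/n_r}\le\log n$. As $v$ is a function of $U_1,\dots,U_R$, ($\ast$) holds.

We next compute the effect of (6) on the scores. Let

$$u=v-v_{r-1}=\sum_{r'\ge r}\delta_{r'}\operatorname{sign}(U_{r'}),$$

so that $|u^j|\le2\delta_r$. For $a\in A_r$, the vector $v_{r-1}\circ z_a$ is in the range of $\Pi_r$. With $b=a(i)$, this gives

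$$\langle z_i-z_i',z_a\rangle_v=\langle\phi_b,u\circ z_a\rangle-\langle\phi_b,\Pi_r(u\circ z_a)\rangle.$$

We apply (G2) for all $a,b\in A_r$ at once. The first term is within $n^{0.51}/\sqrt{n_r}$ of its mean, which is $(2/\pi)\delta_r\,k\,n_r^{-1/2}\mathbf 1_{\{a=b\}}$.

For the second term, the Gram matrix of the vectors $v_{r-1}\circ z_{a'}$, $a'\in A_r$, has diagonal entries at least $k/5$, and other entries at most $n^{0.51}$ in absolute value. Its least eigenvalue is thus at least $k/6$. The inner products of these vectors with $u\circ z_a$ have mean zero, and so are at most $n^{0.51}$ in absolute value. Hence $|\Pi_r(u\circ z_a)|^2\le6n^{1.03}/k$.

We conclude that, w.h.p., for all $r$, all past cases $i$ in group $r$, and all $a\in A_r$,

$$\langle z_i,z_a\rangle_v=\langle z_i',z_a\rangle_v+\frac2\pi\,\frac{\delta_rk}{\sqrt{n_r}}\,\mathbf 1_{\{a=a(i)\}}+O(n^{0.02}). \tag{7}$$

Since $k/n_r\ge\kappa^4R/(3\ell)\ge\kappa^4/12$, the bonus of $a(i)$ in (7) is at least $\kappa^2\delta_r\sqrt k/6$.

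It remains to show that the race is close without this bonus. Let $p=v_{r-1}\circ z_i'$ and $p'=v\circ z_i'$, and write $p'=\alpha p+p^\perp$ with $p^\perp$ orthogonal to $p$. Then $\alpha>0$, $|p^\perp|\le|u\circ z_i'|\le2\delta_r|z_i'|$, and $|z_i'|/2\le|p'|\le3|z_i'|/2$. Therefore

$$0\le|p'|-\alpha|p|\le|p^\perp|^2/|p'|\le8\delta_r^2|z_i'|.$$

Condition on $z_i'$ and on $U_1,\dots,U_R$. The anchors' vectors are still independent standard Gaussians. Because $\Pi_rz_i'=\Pi_rz_i$, the anchor $a(i)$ maximizes $\langle p,z_a\rangle$ among those with outcome $y_i$. So

$$\langle z_i',z_{a(i)}\rangle_v=\alpha|p|X+|p^\perp|Z,\qquad\max_{a\in A_r,\,y_a\ne y_i}\langle z_i',z_a\rangle_v=|p'|X',$$

where $X$ and $X'$ are independent maxima of $N_r$ standard normals, and $Z$ is standard normal. These two quantities differ by at most

$$|z_i'|\Big(\tfrac32|X-X'|+8\delta_r^2|X|+2\delta_r|Z|\Big).$$

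We have $1/4\le\delta_r^2\log N_r\le1/2$. By (G3), the last expression has mean at most $C\delta_r\sqrt k$. It thus exceeds $\kappa\delta_r\sqrt k/2$ with probability at most $C/\kappa$. When it does not, (7) and $\kappa\ge20$ give

$$M_i(y_i)\ge(\kappa^2/6-\kappa/2)\,\delta_r\sqrt k-O(n^{0.02})\ge2\kappa\delta_r\sqrt k.$$

This proves (ii). For the new case, $M_0(1)$ is distributed as $|v\circ z_0|(X-X')$, and the same estimate proves (iii). □

*Step 3: Making the anchors the nearest neighbors.*

**Lemma 4** Let $v$ be as in Lemma 3, and let a number $e_a\in[0,n^{0.55}]$ be given for each anchor. In polynomial time, $v$ can be extended to weights $w$ with $|J(w)|\le3k$ such that the following holds w.h.p. For every clear case $i\in\{0,\dots,n\}$ in group $r$, there is a number $C_i$ with

$$\log s_w(x_i,x_a)=C_i+2\big(\langle z_i,z_a\rangle_v+e_a\big)+O(n^{0.3})\qquad\text{for all }a\in A_r,$$

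while $\log s_w(x_i,x_{i'})\le C_i-n^{0.58}$ for every past case $i'\notin A_r\cup\{i\}$.

*Proof.* Put weight $n^{0.6}$ on the routing predictor. Give each anchor $a$ its own block of $\lceil n^{0.9}\rceil$ adjusting predictors. Let $Q_a$ consist of the predictors in that block with $|x_a^j|\le1/2$, and let

$$h_a=\sum_{j\in Q_a}\big(1-(x_a^j)^2\big).$$

By (G2), w.h.p. $h_a\ge n^{0.9}/4$ for all $a$. On each predictor in $Q_a$ put the weight

$$\omega_a=\frac1{h_a}\Big(n^{0.65}+2e_a+\langle z_a,z_a\rangle_v-\sum_jv^j\Big).$$

By Lemma 3(i), w.h.p. $0<\omega_a\le5n^{-0.25}$. If this fails, or if the anchors do not exist, the algorithm returns $w=0$.

On the adjusting and working predictors, use the identity

$$-(x_i^j-x_{i'}^j)^2=\big[2x_i^jx_{i'}^j+1-(x_{i'}^j)^2\big]-\big[1+(x_i^j)^2\big].$$

The second brackets contribute to $\log s_w(x_i,x_{i'})$ a number $C_i'$ that does not depend on $i'$. By (G2), the first brackets over $Q_a$ contribute $\omega_ah_a\mathbf 1_{\{i'=a\}}+O(\omega_an^{0.46})$. Summed over the anchors, these errors are $O(n^{0.3})$. The first brackets over the working predictors contribute $2\langle z_i,z_{i'}\rangle_v+\sum_jv^j-\langle z_{i'},z_{i'}\rangle_v$.

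Adding the routing term, we obtain for $a\in A_{r'}$

$$\log s_w(x_i,x_a)=C_i'+n^{0.65}-n^{0.6}(\theta_i-\mu_{r'})^2+2\big(\langle z_i,z_a\rangle_v+e_a\big)+O(n^{0.3}).$$

If $i'$ is not an anchor, Lemma 3(i) gives $\log s_w(x_i,x_{i'})\le C_i'+O(n^{0.55})$.

Set $C_i=C_i'+n^{0.65}-n^{0.6}(\theta_i-\mu_r)^2$. As $i$ is clear, anchors of other groups fall short of $C_i$ by at least $n^{0.59}-O(n^{0.55})$. Cases that are not anchors fall short by at least $n^{0.65}-O(n^{0.6}\log^2n)$. □

*Step 4: The two similarity functions.* For $t=0,1$, obtain $w_t$ from Lemma 4 with

$$e_a=\kappa\delta_r\sqrt k\,\mathbf 1_{\{y_a=t\}}\qquad\text{for }a\in A_r.$$

This bias is at most half of the lead in Lemma 3(ii), and at least twice the lead in Lemma 3(iii). Assume that the w.h.p. events of Lemmas 3(i) and 4 hold.

If a clear past case $i$ satisfies Lemma 3(ii), then some anchor with outcome $y_i$ exceeds every case with the opposite outcome by at least $n^{0.4}$ in log similarity to $x_i$. Hence $|\bar y_i^{w_t}-y_i|\le n\exp(-n^{0.4})$. In the same way, if the new case is clear and satisfies Lemma 3(iii), then $|\bar y^{w_t}(x_0)-t|\le n\exp(-n^{0.4})$.

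Anchors and unclear cases are a vanishing fraction of the database, and all errors are at most 1. Therefore

$$E\,MSE(w_t)\le C/\kappa+o(1),\qquad E\|\bar y^{w_t}-t\|^2\le C/\kappa+o(1).$$

Choose $\kappa$ so that $C/\kappa<\varepsilon^2/8$. By Markov's inequality, with probability at least $1-\varepsilon$ all four of these random quantities ($t=0,1$) are at most $\varepsilon/2$. Finally, $c|J(w_t)|\le3ck\le\varepsilon/2$. □

**Proof of Corollary 1:**

Part (i) follows from Theorem 1 and the triangle inequality. For part (ii), apply Theorem 2 with any $\varepsilon'<\min(\varepsilon,1/4)$. With probability at least $1-\varepsilon'$, both $w_0$ and $w_1$ are $\varepsilon$-optimal and $\|\bar y^{w_1}-\bar y^{w_0}\|\ge1-2\sqrt{\varepsilon'}$. Let $\varepsilon'\to0$. □

## References

[1] Akaike, H. (1974), "A New Look at the Statistical Model Identification", *IEEE Transactions on Automatic Control*, **19**: 716-723.

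[2] Al-Najjar, N. I. (2009), "Decision Makers as Statisticians: Diversity, Ambiguity, and Learning", *Econometrica*, **77**: 1371-1401.

[3] Argenziano, R. and I. Gilboa (2018), "Second-Order Induction: Uniqueness and Complexity", working paper.

[4] Bartlett, P. L., V. Maiorov, and R. Meir (1998), "Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks", *Neural Computation*, **10**: 2159-2173.

[5] Billot, A., I. Gilboa, D. Samet, and D. Schmeidler (2005), "Probabilities as Similarity-Weighted Frequencies", *Econometrica*, **73**: 1125-1136.

[6] Birgé, L. and P. Massart (2007), "Minimal Penalties for Gaussian Model Selection", *Probability Theory and Related Fields*, **138**: 33-73.

[7] Boucheron, S., O. Bousquet, and G. Lugosi (2005), "Theory of Classification: A Survey of Some Recent Advances", *ESAIM: Probability and Statistics*, **9**: 323-375.

[8] Chatterjee, S. (2014), *Superconcentration and Related Topics*. Cham: Springer.

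[9] Conn, D. and G. Li (2019), "An Oracle Property of the Nadaraya-Watson Kernel Estimator for High-Dimensional Nonparametric Regression", *Scandinavian Journal of Statistics*, **46**: 735-764. (arXiv:1711.09200)

[10] Cover, T. M. (1965), "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition", *IEEE Transactions on Electronic Computers*, **14**: 326-334.

[11] Devroye, L. and T. J. Wagner (1979), "Distribution-Free Inequalities for the Deleted and Holdout Error Estimates", *IEEE Transactions on Information Theory*, **25**: 202-207.

[12] Edelsbrunner, H. (1987), *Algorithms in Combinatorial Geometry*. Berlin: Springer.

[13] Gilboa, I., O. Lieberman, and D. Schmeidler (2006), "Empirical Similarity", *Review of Economics and Statistics*, **88**: 433-444.

[14] Hall, P., Q. Li, and J. S. Racine (2007), "Nonparametric Estimation of Regression Functions in the Presence of Irrelevant Regressors", *Review of Economics and Statistics*, **89**: 784-789.

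[15] Hannan, E. J. and B. G. Quinn (1979), "The Determination of the Order of an Autoregression", *Journal of the Royal Statistical Society, Series B*, **41**: 190-195.

[16] Härdle, W. and J. S. Marron (1985), "Optimal Bandwidth Selection in Nonparametric Regression Function Estimation", *The Annals of Statistics*, **13**: 1465-1481.

[17] Kim, J. H. and J. R. Roche (1998), "Covering Cubes by Random Half Cubes, with Applications to Binary Neural Networks", *Journal of Computer and System Sciences*, **56**: 223-252.

[18] McFadden, D. (1974), "Conditional Logit Analysis of Qualitative Choice Behavior", in P. Zarembka (ed.), *Frontiers in Econometrics*. New York: Academic Press, 105-142.

[19] Nadaraya, E. A. (1964), "On Estimating Regression", *Theory of Probability and its Applications*, **9**: 141-142.

[20] Radovanović, M., A. Nanopoulos, and M. Ivanović (2010), "Hubs in Space: Popular Nearest Neighbors in High-Dimensional Data", *Journal of Machine Learning Research*, **11**: 2487-2531.

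[21] Schwartzstein, J. and A. Sunderam (2021), "Using Models to Persuade", *American Economic Review*, **111**: 276-323.

[22] Schwarz, G. (1978), "Estimating the Dimension of a Model", *The Annals of Statistics*, **6**: 461-464.

[23] Servedio, R. A. (2007), "Every Linear Threshold Function Has a Low-Weight Approximator", *Computational Complexity*, **16**: 180-209.

[24] Watson, G. S. (1964), "Smooth Regression Analysis", *Sankhyā, Series A*, **26**: 359-372.
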